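\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gauss}{\operatorname{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\plim}{\stackrel{\mathrm{P}}{\longrightarrow}}
\newcommand{\dlim}{\stackrel{\mathcal{D}}{\longrightarrow}}

\begin{document}

\title{Limit Laws for Residual Resampling without the Support Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The central limit theorem for particle filters with residual resampling is known under a support condition, which forbids the limiting expected number of offspring to be a positive integer with positive probability. This condition is removed here. Under second moment assumptions, the normalized error is shown to have a limit law at every time horizon. The limit is a sum of Gaussian terms whose variances are selected by the signs of earlier errors. For each test function, a necessary and sufficient condition for this law to be normal is given. Finally, a Berry--Esseen bound is proved for bounded non-degenerate models, whether or not the limit is normal. Its exponent depends on the concentration of the weights near the integers and cannot be improved, even when the support condition holds.
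\end{abstract}

\section{Introduction}

A particle filter follows a sequence of probability distributions by means of a population of points that is repeatedly weighted, resampled and moved \cite{gordon}. A standard way of performing the second operation is \emph{residual resampling} \cite{whitley,liu}: each particle first receives the integer part of its expected number of copies, and only the places left over are filled at random. Douc, Capp\'e and Moulines \cite{dcm} showed that this scheme never has a larger conditional variance than multinomial resampling, and proved a central limit theorem for it under a restriction on the weights. Our subject is its large-sample behavior when that restriction is lifted.

The model consists of a horizon $T\ge1$, a probability measure $\nu_0$ on a measurable space $\mathsf X$ and, for $0\le k<T$, Markov kernels $q_k$ and measurable functions $g_k:\mathsf X\to[0,\infty)$. The filtering and predictive distributions are
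\[
 \mu_k(h)=\nu_k(g_kh)/\nu_k(g_k),\qquad \nu_{k+1}=\mu_kq_k .
\]
We suppose that $0<\nu_k(g_k)<\infty$. As the scale of $g_k$ plays no role, we take $\nu_k(g_k)=1$. Generation $k$ has a non-random size $m_k=m_k(N)$, with $m_k/N\to a_k\in(0,\infty)$ as $N\to\infty$. The most common choice is $m_k=N$. The filter runs as follows.
\begin{itemize}
\item The particles $\xi_0^1,\dots,\xi_0^{m_0}$ are independent with law $\nu_0$.
\item At time $k$, the particle $\xi_k^i$ gets the weight $\omega_k^i=g_k(\xi_k^i)/\sum_jg_k(\xi_k^j)$. Residual resampling selects $m_{k+1}$ points, which are moved independently by $q_k$ to form generation $k+1$.
\end{itemize}
Writing $\nu_k^N$ for the empirical measure of generation $k$, we study
\[
 Z^N=\sqrt N\,\bigl[\nu_T^N(f)-\nu_T(f)\bigr].
\]
Taking for $q_{T-1}$ the identity kernel gives the error of the resampled population. Self-normalized weighted estimators reduce to the same form by Slutsky's lemma.

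Put $\alpha_k=a_{k+1}/a_k$ and $u_k=\alpha_kg_k$, so that $u_k(x)$ is the limiting expected number of offspring of a particle at $x$. The central limit theorem of \cite[Corollary 5]{dcm}, whose variance formula goes back to Chopin \cite{chopin}, requires bounded functions and the \emph{support condition}
\begin{equation}\label{eq:support}
 \nu_k\bigl(u_k\in\{1,2,\dots\}\bigr)=0 .
\end{equation}
Douc and Moulines \cite[Theorem 5]{dm} allow unbounded functions but keep this condition, and they show by a counter-example that it cannot simply be deleted. It fails in simple cases, for instance when $m_k=N$ and the weights are the indicator of a set of probability $1/2$. Webber \cite{webber} gives asymptotic error formulas in a general framework of resampling matrices. Song and Lam \cite{song} describe the effect of the integer boundary on the empirical law of the offspring counts, for one step with exogenous weights. To our knowledge, the limit law of the filter has not been determined when \eqref{eq:support} fails. The Berry--Esseen theorem of Del Moral and Tindel \cite{dt} concerns mean field particle models, such as the multinomial filter, and we know of no such bound for the residual scheme. Stratified and systematic resampling are not discussed here; see \cite{gcw,fj}.

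Sections~\ref{sec:descr} and~\ref{sec:basic} describe the scheme and the two values that its conditional variance may approach. Section~\ref{sec:large} contains the results: the limit law without \eqref{eq:support} (Theorem~\ref{thm:limit}), the exact condition for asymptotic normality (Theorem~\ref{thm:normal}), and the sharp rate of convergence (Theorem~\ref{thm:rate}). When \eqref{eq:support} holds at all times, the first of these reduces to the known central limit theorem and the third quantifies it.

\section{Description of the Resampling Algorithm}\label{sec:descr}

\subsection{Residual Resampling}

Let $\fr y=y-\lfloor y\rfloor$, and let $\G_k$ be the $\sigma$-field generated by generations $0$ to $k$. The expected number of copies of $\xi_k^i$ is
\[
 m_{k+1}\omega_k^i=\lambda_k^Nu_k(\xi_k^i),\qquad
 \lambda_k^N=\frac{m_{k+1}}{\alpha_km_k\,\nu_k^N(g_k)} .
\]
This particle is copied $\lfloor\lambda_k^Nu_k(\xi_k^i)\rfloor$ times. The remaining points are drawn independently, with probabilities proportional to $\fr{\lambda_k^Nu_k(\xi_k^i)}$. The particles of generation $k+1$ are thus independent given $\G_k$, and
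\begin{equation}\label{eq:unbiased}
 \E\bigl[\nu_{k+1}^N(h)\,\big|\,\G_k\bigr]=\nu_k^N(g_kq_kh)/\nu_k^N(g_k).
\end{equation}
If all the weights vanish, we put $\lambda_k^N=\infty$ and draw the next generation independently from $\nu_{k+1}$. This event will be seen to be negligible, and formulas such as \eqref{eq:unbiased} are meant on its complement. By induction, generation $k$ almost surely avoids any given $\nu_k$-null set, so functions that agree $\nu_k$-almost everywhere may be identified.

\subsection{Critical Times}

Let $A_k=\{x:u_k(x)\in\{1,2,\dots\}\}$. We call a time $k<T$ \emph{critical} if $\nu_k(A_k)>0$, that is, if \eqref{eq:support} fails. As $\lambda$ tends to one from above or from below, $\fr{\lambda u_k}$ tends respectively to
\[
 r_k^-=\fr{u_k}\qquad\text{or}\qquad r_k^+=\fr{u_k}+\1_{A_k}.
\]
We have $0\le r_k^-\le r_k^+\le u_k$, and $r_k^+$ is positive exactly where $g_k$ is positive.

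Denote by $d(y)>0$ the distance from $y\ge0$ to the set $\{1,2,\dots\}\setminus\{y\}$. Given $\lambda>0$, let $s=+$ if $\lambda<1$ and $s=-$ otherwise. At points where $|\lambda-1|u_k<d(u_k)$, we have $\fr{\lambda u_k}=r_k^s+(\lambda-1)u_k$. Therefore
\begin{equation}\label{eq:frac}
 \bigl|\fr{\lambda u_k}-r_k^s\bigr|\le|\lambda-1|u_k+\1\bigl\{d(u_k)\le|\lambda-1|u_k\bigr\}.
\end{equation}
At a critical time, set $S_k^N=+$ if $\lambda_k^N<1$ and $S_k^N=-$ otherwise. At other times $r_k^+=r_k^-$ almost everywhere, and we set $S_k^N=+$. For critical $k$,
\begin{equation}\label{eq:sign}
 S_k^N=+\iff Y_k^N>\beta_k^N,\qquad
 Y_k^N=\sqrt N\bigl[\nu_k^N(g_k)-1\bigr],\quad
 \beta_k^N=\sqrt N\Bigl[\frac{m_{k+1}}{\alpha_km_k}-1\Bigr].
\end{equation}
The regime of the resampling step is thus decided by the error that the filter makes on $g_k$.

\section{Basic Properties of the Scheme}\label{sec:basic}

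\subsection{Conditional Variance}

For a finite measure $\rho$ and $\phi\in L^2(\rho)$, let
\[
 W(\rho,\phi)=\min_{c\in\R}\rho\bigl[(\phi-c)^2\bigr]=\rho(\phi^2)-\rho(\phi)^2/\rho(1),
\]
with $W(0,\phi)=0$. Write $\Gamma_kh=q_k(h^2)-(q_kh)^2$. The local errors of the filter are
\[
 D_0^N(h)=\sqrt N\bigl[\nu_0^N(h)-\nu_0(h)\bigr],\qquad
 D_{k+1}^N(h)=\sqrt N\Bigl(\nu_{k+1}^N(h)-\E\bigl[\nu_{k+1}^N(h)\,\big|\,\G_k\bigr]\Bigr).
\]
Let $\rho=\fr{\lambda_k^Nu_k}\nu_k^N$. The deterministic copies contribute $m_k\nu_k^N(\lfloor\lambda_k^Nu_k\rfloor\Gamma_kh)$ to the conditional variance of $\sum_jh(\xi_{k+1}^j)$. The $m_k\rho(1)$ random copies contribute $m_k[\rho(\Gamma_kh)+W(\rho,q_kh)]$. Hence, as in \cite[Section 3.2]{dcm}, the conditional variance of $D_{k+1}^N(h)$ is
\begin{equation}\label{eq:condvar}
 C_{k+1}^N(h)=\frac{Nm_k}{m_{k+1}^2}\Bigl\{\lambda_k^N\nu_k^N(u_k\Gamma_kh)+W\bigl(\fr{\lambda_k^Nu_k}\nu_k^N,q_kh\bigr)\Bigr\}.
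\end{equation}

\subsection{The Two Limiting Variances}

Formula \eqref{eq:condvar} leads to two non-negative quadratic forms on $L^2(\nu_{k+1})$,
\begin{equation}\label{eq:C}
 C_{k+1}^\pm(h)=\frac{a_k}{a_{k+1}^2}\Bigl\{\nu_k(u_k\Gamma_kh)+W(r_k^\pm\nu_k,q_kh)\Bigr\}.
\end{equation}
They coincide unless $k$ is critical. Since $W$ increases with its first argument,
\begin{equation}\label{eq:order}
 C_{k+1}^-(h)\le C_{k+1}^+(h)\le\Var_{\nu_{k+1}}(h)/a_{k+1},
\end{equation}
where the last term, obtained by putting $u_k$ in place of $r_k^\pm$, corresponds to multinomial resampling. We also set $C_0(h)=\Var_{\nu_0}(h)/a_0$. For a sign sequence $s=(s_0,\dots,s_{T-1})$, a superscript $s_{-1}$ is to be ignored.

The form $C_{k+1}^-$ may vanish on non-constant functions. The next lemma shows that the total error is nevertheless non-degenerate, whatever the kernels.

\begin{lem}\label{lem:positive}
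Let $h_p\in L^2(\nu_p)$, $0\le p\le l$, satisfy $h_p=g_pq_ph_{p+1}$ for $p<l$, with $\nu_l(h_l)=0$ and $h_l\ne0$. For every sign sequence $s$:
\begin{enumerate}
\item[(i)] $\sum_{p=0}^lC_p^{s_{p-1}}(h_p)>0$;
\item[(ii)] $\sum_{p=j+1}^lC_p^{s_{p-1}}(h_p)>0$ whenever $0\le j<l$ and $s_j=+$.
\end{enumerate}
\end{lem}

\begin{proof}
Each $h_p$ is centered under $\nu_p$, and $h_{p+1}=0$ implies $h_p=0$. Let $i$ be the first index with $h_i\neq0$, so that $h_p\ne0$ for all $p\ge i$. If $i=0$, then $C_0(h_0)>0$. If $i\ge1$, then $q_{i-1}h_i=0$ $\mu_{i-1}$-almost everywhere, and \eqref{eq:C} gives $C_i^\pm(h_i)=\nu_i(h_i^2)/a_i>0$. This proves (i), and also (ii) when $i>j$.

If $i\le j$, then $h_{j+1}$ is not constant. The measures $r_j^+\nu_j$ and $\mu_j$ are equivalent. So $C_{j+1}^+(h)=0$ forces $\Gamma_jh$ to vanish and $q_jh$ to be constant $\mu_j$-almost everywhere, that is, $\Var_{\nu_{j+1}}(h)=0$. Hence $C_{j+1}^+(h_{j+1})>0$.
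\end{proof}

\section{Large-Sample Behavior of Residual Resampling}\label{sec:large}

Let $\mathcal L$ consist of the critical times together with $T$. Define
\[
 h_{T,T}=f-\nu_T(f),\qquad h_{l,l}=g_l-1\ \ (l\text{ critical}),\qquad
 h_{p,l}=g_pq_ph_{p+1,l}\ \ (p<l,\ l\in\mathcal L).
\]

\begin{assum}\label{assum}\
\begin{enumerate}
\item[(i)] $h_{p,l}\in L^2(\nu_p)$ for all $l\in\mathcal L$ and $p\le l$.
\item[(ii)] Let $k$ be critical. If $g_k$ is not $\nu_k$-almost everywhere constant, then $\beta_k^N$ has a limit $\beta_k\in[-\infty,\infty]$. If it is constant, then either $\beta_k^N<0$ for all large $N$, and we put $\beta_k=-\infty$, or $\beta_k^N\ge0$ for all large $N$, and we put $\beta_k=+\infty$.
\end{enumerate}
\end{assum}

Part (i) says that the multinomial filter has a finite asymptotic variance for $f$ and for the $g_k$ at critical times. It holds when the $g_k$ are bounded and $f\in L^2(\nu_T)$. Part (ii) is automatic when $m_k=N$. For other population sizes it holds along a further subsequence of any subsequence, so all limit points are covered.

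We put $\beta_k=-\infty$ at non-critical times and call $k$ \emph{active} if $\beta_k$ is finite. When $m_k=N$, the active times are the critical times at which $g_k$ is not constant, and $\beta_k=0$ at these times.

Let $G_0$ and $G_p^\pm$, $1\le p\le T$, be independent centered Gaussian fields, linear in $h\in L^2(\nu_p)$, with variances $C_0(h)$ and $C_p^\pm(h)$. For a sign sequence $s$ and $l\in\mathcal L$, put
\[
 Y_l^s=\sum_{p=0}^lG_p^{s_{p-1}}(h_{p,l}),\qquad V_s=\Var(Y_T^s).
\]
As $Y_l^s$ involves only $s_0,\dots,s_{l-1}$, we may define random signs recursively by
\begin{equation}\label{eq:S}
 S_k=+\iff Y_k^S>\beta_k .
\end{equation}
At a time that is not active, this means that $S_k=+$ if $\beta_k=-\infty$ and $S_k=-$ if $\beta_k=+\infty$. Sequences that take these values at all such times are called \emph{admissible}.

\begin{thm}\label{thm:limit}
Under Assumption~\ref{assum},
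\[
 Z^N\dlim Z=Y_T^S=G_0(h_{0,T})+\sum_{p=1}^TG_p^{S_{p-1}}(h_{p,T}).
\]
\end{thm}

\begin{thm}\label{thm:normal}
Under Assumption~\ref{assum}, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $Z^N$ converges in distribution to a normal law, possibly degenerate.
\item[(b)] $C_{k+1}^+(h_{k+1,T})=C_{k+1}^-(h_{k+1,T})$ for every active $k$.
\item[(c)] For every active $k$, there is a constant $c_k$ such that
\[
 q_kh_{k+1,T}=c_k\quad\nu_k\text{-a.e. on }A_k,\qquad
 \nu_k\bigl[\fr{u_k}(q_kh_{k+1,T}-c_k)\bigr]=0 .
\]
\end{enumerate}
In that case the limit is $\gauss(0,V_s)$, for any admissible $s$.
\end{thm}

\begin{thm}\label{thm:rate}
Let $m_k=N$ for all $k$, and let $f$ and the $g_k$ be bounded. Suppose that, for some $\gamma\in(0,1]$ and $K_0<\infty$,
\begin{equation}\label{eq:margin}
 \nu_k\bigl(d(g_k)\le\epsilon\bigr)\le K_0\epsilon^\gamma\qquad(\epsilon>0,\ k<T),
\end{equation}
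and that
\begin{equation}\label{eq:nondeg}
 C_l^-(h_{l,l})>0\quad\text{for $l=T$ and for every active $l\ge1$.}
\end{equation}
Then there is a constant $K$, not depending on $N$, such that
\[
 \Delta_N:=\sup_{x\in\R}\bigl|\PP(Z^N\le x)-\PP(Z\le x)\bigr|\le KN^{-\gamma/2}.
\]
For each $\gamma\in(0,1]$, there is a model with $T=1$ that satisfies these hypotheses and \eqref{eq:support}, and for which $\liminf_NN^{\gamma/2}\Delta_N>0$.
\end{thm}

Condition \eqref{eq:margin} allows atoms at the integers. It holds with $\gamma=1$ if $g_k$ takes finitely many values, or if its law has a bounded density near the positive integers. For non-constant $f$, the inequality in \eqref{eq:nondeg} is automatic if $l-1$ is not critical, by the proof of Lemma~\ref{lem:positive}. It is also automatic if $q_{l-1}$ has a positive transition density, since $\Gamma_{l-1}h_{l,l}$ is then positive. In particular, under the support condition only \eqref{eq:margin} is needed.

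Here is a two-point example, in the spirit of the counter-example of \cite{dm}. Take $T=1$, $m_0=m_1=N$, $\mathsf X=\{1/2,2\}$, $\nu_0(\{2\})=1/3$, $g_0(x)=x$, the identity kernel, and $f=\1_{\{2\}}$. Then $h_{0,1}=\frac23(g_0-1)$, $C_0(g_0)=1/2$, $C_1^-(f)=0$ and $C_1^+(f)=1/6$. With independent standard normal variables $\zeta_1,\zeta_2$, the limit has the law of
\[
 \tfrac{\sqrt2}{3}\,\zeta_1+\tfrac1{\sqrt6}\,\1\{\zeta_1>0\}\,\zeta_2 .
\]
This law is skewed, with third moment $1/(6\sqrt\pi)$. If instead $m_1=N+(-1)^N\lceil N^{3/4}\rceil$, the even and odd subsequences have the different limits $\gauss(0,2/9)$ and $\gauss(0,2/9+1/6)$. So Assumption~\ref{assum}(ii) cannot be omitted.

\subsection{Existence of the Limit}

We treat one step at a time, following \cite{chopin,kuensch,dcm}. The difference is that the conditional variance is allowed to remain random in the limit. The consistency statement below is known \cite{dm,webber}, and its short proof is included.

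\begin{lem}\label{lem:step}
For $k\le T$ and $h\in L^1(\nu_k)$, $\nu_k^N(h)\plim\nu_k(h)$. For $k<T$ and $h\in L^2(\nu_{k+1})$,
\begin{equation}\label{eq:condclt}
 \E\bigl[e^{\mathrm iD_{k+1}^N(h)}\,\big|\,\G_k\bigr]-\exp\bigl(-\tfrac12C_{k+1}^{S_k^N}(h)\bigr)\plim0 .
\end{equation}
\end{lem}

\begin{proof}
The first claim at time $0$ is the law of large numbers. Assume it at time $k$. Then $\nu_k^N(g_k)\plim1$ and $\lambda_k^N\plim1$. By \eqref{eq:unbiased},
\begin{equation}\label{eq:condmean}
 \E\bigl[\nu_{k+1}^N(h)\,\big|\,\G_k\bigr]\plim\nu_{k+1}(h),\qquad h\in L^1(\nu_{k+1}).
\end{equation}
For bounded $h$, the conditional variance of $\nu_{k+1}^N(h)$ is at most $\|h\|_\infty^2/m_{k+1}$, which gives the claim at time $k+1$. For general $h$, truncate at level $M$ and control the remainder by the conditional Markov inequality and \eqref{eq:condmean} applied to $|h|\1\{|h|>M\}$.

For \eqref{eq:condclt}, we drop the index $k$. Let $\phi$ satisfy $\nu(u|\phi|)<\infty$, and let $\epsilon\le1/2$. The inequality $d(u)\le\epsilon u$ implies $u\ge2/3$. So on the event $\{|\lambda^N-1|\le\epsilon\}$, \eqref{eq:frac} gives
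\[
 \nu^N\bigl(|\fr{\lambda^Nu}-r^{S^N}|\,|\phi|\bigr)\le\epsilon\,\nu^N(u|\phi|)+2\nu^N\bigl(u|\phi|\1\{d(u)\le\epsilon u\}\bigr).
\]
The right-hand side converges in probability to the same expression with $\nu$ in place of $\nu^N$. That expression tends to zero with $\epsilon$ by dominated convergence, because $d>0$. Consistency for the two functions $r^\pm\phi$ now yields
\[
 \nu^N\bigl(\fr{\lambda^Nu}\phi\bigr)-\nu\bigl(r^{S^N}\phi\bigr)\plim0 .
\]
Apply this to $\phi=1$, $qh$ and $(qh)^2$. On $\{S^N=s\}$ with $\nu(r^s)>0$, the term $W$ in \eqref{eq:condvar} is a continuous function of these three integrals near their limit. On $\{S^N=s\}$ with $\nu(r^s)=0$, it lies between zero and the third integral, which tends to zero. In both cases,
\begin{equation}\label{eq:varconv}
 C_{k+1}^N(h)-C_{k+1}^{S_k^N}(h)\plim0 .
\end{equation}

Finally, $D_{k+1}^N(h)$ is the centered sum of the conditionally independent variables $X_j=\sqrt N\,h(\xi_{k+1}^j)/m_{k+1}$. For fixed $\epsilon,M>0$ and large $N$,
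\[
 \sum_j\E\bigl[X_j^2\1\{|X_j|>\epsilon\}\,\big|\,\G_k\bigr]\le\frac N{m_{k+1}}\E\bigl[\nu_{k+1}^N(h^2\1\{|h|>M\})\,\big|\,\G_k\bigr].
\]
By \eqref{eq:condmean}, and since $M$ is arbitrary, the left-hand side tends to zero in probability. This Lindeberg condition is preserved by centering, because Jensen's inequality gives $\E(|X-\E X|-2\epsilon)_+^2\le4\E(|X|-\epsilon)_+^2$. The Lindeberg--Feller theorem, applied conditionally along almost surely convergent subsequences, together with \eqref{eq:varconv}, proves \eqref{eq:condclt}.
\end{proof}

Only the consistency of generation $k$ was used in deriving \eqref{eq:varconv}. At a non-critical time this step is the argument of \cite[Lemma 4 and Corollary 5]{dcm}.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
For $l\in\mathcal L$ and $k\le l$, put
\[
 U_{k,l}^N=\sqrt N\,\nu_k^N(h_{k,l}),\qquad U_{k,l}=\sum_{p=0}^kG_p^{S_{p-1}}(h_{p,l}).
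\]
Then $U_{T,T}^N=Z^N$, and $U_{k,k}^N=Y_k^N$ for critical $k$. By \eqref{eq:unbiased},
\begin{equation}\label{eq:rec}
 U_{k+1,l}^N=U_{k,l}^N/\nu_k^N(g_k)+D_{k+1}^N(h_{k+1,l}),\qquad l>k .
\end{equation}
We show by induction that the vector $U_k^N=(U_{k,l}^N)_{l\in\mathcal L,\,l\ge k}$ converges in distribution to $U_k$. For $k=0$ this is the classical central limit theorem. Assume it for some $k<T$.

If $k$ is active, Lemma~\ref{lem:positive}(i) shows that every $Y_k^s$ is a non-degenerate Gaussian variable. Hence $\PP(Y_k^S=\beta_k)\le\sum_s\PP(Y_k^s=\beta_k)=0$. By \eqref{eq:sign} and the continuous mapping theorem,
\begin{equation}\label{eq:joint}
 (U_k^N,S_k^N)\dlim(U_k,S_k).
\end{equation}
If $k$ is not active, $S_k$ is non-random and $\PP(S_k^N=S_k)\to1$. This holds by definition if $k$ is not critical, because $Y_k^N=0$ if $g_k$ is constant, and because $Y_k^N$ is tight in the remaining case. So \eqref{eq:joint} holds again.

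Take real numbers $\theta_l$, for $l\in\mathcal L$ with $l>k$, and let $h=\sum_l\theta_lh_{k+1,l}$. Conditioning on $\G_k$ and using \eqref{eq:rec}, \eqref{eq:condclt} and \eqref{eq:joint}, we get
\[
 \E\exp\Bigl(\mathrm i\sum_l\theta_lU_{k+1,l}^N\Bigr)\longrightarrow
 \E\exp\Bigl(\mathrm i\sum_l\theta_lU_{k,l}-\tfrac12C_{k+1}^{S_k}(h)\Bigr).
\]
The limit is the characteristic function of $U_{k+1}$, since $G_{k+1}^\pm$ are independent of $(U_k,S_k)$.
\end{proof}

The comparison with multinomial resampling extends to the whole limit law. Let $V^+$ and $V^-$ be the values of $V_s$ for the two constant sign sequences. Let $V^{\mathrm{mult}}=\sum_{p=0}^T\nu_p(h_{p,T}^2)/a_p$, which is the asymptotic variance of the multinomial filter \cite{delmoral,chopin}.

\begin{cor}\label{cor:convex}
Under Assumption~\ref{assum}, for every convex $\psi:\R\to\R$ and a standard normal $\zeta$,
\[
 \E\psi(\sqrt{V^-}\zeta)\le\E\psi(Z)\le\E\psi(\sqrt{V^+}\zeta)\le\E\psi(\sqrt{V^{\mathrm{mult}}}\zeta).
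\]
If $m_k=N+k\lceil N^{3/4}\rceil$, the lower bound is attained: $Z^N\dlim\gauss(0,V^-)$.
\end{cor}

\begin{proof}
Given the fields of index less than $p$, the $p$th term of $Z$ is centered Gaussian with a variance between $C_p^-(h_{p,T})$ and $C_p^+(h_{p,T})$. For $p=T,\dots,1$ in turn, replace this term by an independent Gaussian variable having the larger variance. The terms already replaced are independent of all the others, and averaging over them preserves convexity. So no replacement decreases the expectation, which gives the second inequality. The first is obtained in the same way with the smaller variances, and the third follows from \eqref{eq:order}. For the stated population sizes, $\beta_k=+\infty$ at every critical time.
\end{proof}

\subsection{Normality of the Limit}

The difficulty in Theorem~\ref{thm:normal} is to exclude cancellations between different active times, whose signs are correlated with one another and with $Z$. We use the following technical lemma. Its proof adapts two classical ideas: the expansion of polyhedral integrals into iterated integrals over faces \cite{aomoto}, and the differential argument for the linear independence of iterated integrals \cite{ddms}.

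\begin{lem}\label{lem:poly}
Let $\zeta$ be a standard Gaussian vector in $\R^n$. Let $P_1,\dots,P_m$ be convex polyhedra that partition $\R^n$ up to null sets, and suppose that $X=b_i\cdot\zeta$ almost surely on $\{\zeta\in P_i\}$. If $X$ is normal with variance $V\ge0$, then $|b_i|^2=V$ for every $i$ such that $\PP(\zeta\in P_i)>0$.
\end{lem}

\begin{proof}
A \emph{word} is a non-empty finite sequence of real affine functions of $t$, its \emph{letters}, with strictly decreasing slopes. For a word $w$ of length at least two, $w^-$ is $w$ without its first letter. Define entire functions $J_w$ as follows. For a single letter, $J_{(\tau)}(t)=\exp\int_0^t\tau$. For a longer word with first letter $\tau$,
\[
 J_w'=\tau J_w+J_{w^-},\qquad J_w(0)=0 .
\]

\emph{Step 1: the $J_w$ are linearly independent over the rational functions.}
Suppose not. Take a finite dependent family of distinct words, closed under $w\mapsto w^-$, and list it as $w_1,w_2,\dots$ by non-decreasing length. Let $\tau_j$ be the first letter of $w_j$. Let $i$ be the first index such that $J_{w_1},\dots,J_{w_i}$ are dependent, say $\sum_{j\le i}R_jJ_{w_j}=0$ with rational $R_j$ and $R_i=1$. Applying $d/dt-\tau_i$ gives a relation in which the coefficient of $J_{w_j}$ is
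\begin{equation}\label{eq:coef}
 R_j'+(\tau_j-\tau_i)R_j+\sum_{l\le i:\;w_l^-=w_j}R_l .
\end{equation}
This is zero for $j=i$, hence for all $j\le i$ by minimality.

If $w_j$ has the same length as $w_i$, the sum in \eqref{eq:coef} is empty. A non-zero rational function satisfies $R'/R\to0$ at infinity, so $R_j=0$ unless $\tau_j=\tau_i$. If $w_i$ has length one, the relation therefore reads $J_{w_i}=0$, which is false. Otherwise, choose $j$ with $w_j=w_i^-$. Only $l=i$ contributes to the sum in \eqref{eq:coef}, so
\[
 R_j'+(\tau_j-\tau_i)R_j+1=0,
\]
where $\tau_j-\tau_i$ has degree exactly one. A pole of $R_j$ would give $R_j'$ a pole of higher order, so $R_j$ is a polynomial. But neither the zero polynomial nor, by comparison of degrees, any other polynomial solves this equation.

\emph{Step 2: expansion of a polyhedral integral.}
Let $\varphi_n$ be the standard Gaussian density and $P\subset\R^n$ a convex polyhedron with non-empty interior. Let $\ell(x)=b\cdot x+c$ and $\tau(t)=|b|^2t+c$. We claim that $F(t)=\int_Pe^{t\ell}\varphi_n$ equals $F(0)J_{(\tau)}$ plus a finite linear combination of functions $J_w$, where each $w$ begins with $\tau$ and has length at least two.

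This is clear for $n=0$. For $n\ge1$, we have $\operatorname{div}(b\,e^{t\ell}\varphi_n)=(\tau-\ell)e^{t\ell}\varphi_n$. The divergence theorem gives
\[
 F'-\tau F=-\sum_H(b\cdot e_H)\int_He^{t\ell}\varphi_n ,
\]
where $H$ runs over the facets of $P$ and $e_H$ is the outer unit normal. On the hyperplane of $H$, take orthonormal coordinates centered at the point nearest to the origin. In these coordinates $\varphi_n$ is a constant multiple of $\varphi_{n-1}$, and the gradient of $\ell$ has squared norm $|b|^2-(b\cdot e_H)^2$. This is less than $|b|^2$ for every facet that contributes to the sum. By induction, $F'-\tau F$ is a combination of functions $J_w$ whose first letters have slopes less than $|b|^2$. Solving this linear equation proves the claim.

\emph{Step 3.}
By Step 2, $\E e^{tX}$ equals $\sum_i\PP(\zeta\in P_i)J_{(|b_i|^2t)}$ plus a combination of $J_w$ with longer words. If $X$ is normal, it also equals $J_{(Vt+\E X)}$. Comparing the coefficients of the one-letter words, as Step 1 allows, proves the lemma.
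\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
With $\phi=q_kh_{k+1,T}$,
\[
 W(r_k^+\nu_k,\phi)=\min_c\Bigl\{\nu_k\bigl[r_k^-(\phi-c)^2\bigr]+\nu_k\bigl[\1_{A_k}(\phi-c)^2\bigr]\Bigr\}.
\]
This equals $W(r_k^-\nu_k,\phi)$ if and only if some $c$ minimizes the first term and makes the second vanish. The minimizers of the first term are the solutions of $\nu_k[r_k^-(\phi-c)]=0$. Thus (b) and (c) are equivalent.

Under (b), each term of $Z$ has a fixed Gaussian law given the preceding fields. So $Z\sim\gauss(0,V_s)$ for any admissible $s$, and (a) follows from Theorem~\ref{thm:limit}.

Assume (a), so that $Z$ is normal. The finitely many variables $G_0(h_{0,l})$ and $G_p^\pm(h_{p,l})$ may be represented as linear forms in a standard Gaussian vector. For admissible $s$, the event $\{S=s\}$ requires that $Y_k^s>\beta_k$ or $Y_k^s\le\beta_k$, according to $s_k$, at every active $k$. It is therefore a convex polyhedron, up to a null set. On this event $Z=Y_T^s$, a linear form of squared norm $V_s$. By Lemma~\ref{lem:poly}, $V_S$ is almost surely constant.

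We next show that, for each active $k$, both values of $S_k$ have positive probability jointly with the event $B_k$ that $S_j=+$ at all active $j<k$. For the first active time this follows from Lemma~\ref{lem:positive}(i). For a later one, let $j$ be the preceding active time. The event $B_k$ depends only on the fields of index at most $j$, and it has positive probability by induction. On $B_k$, the signs $S_j,\dots,S_{k-1}$ take fixed values, with $S_j=+$. Given the fields of index at most $j$, the variable $Y_k^S$ is then Gaussian, with positive variance by Lemma~\ref{lem:positive}(ii). It falls on either side of $\beta_k$ with positive probability, as claimed.

Let $s^*$ be the admissible sequence equal to $+$ at all active times. We have shown that $\PP(S=s^*)>0$, so $V_S=V_{s^*}$ almost surely. But
\[
 V_{s^*}-V_S=\sum_{k\text{ active}}\1\{S_k=-\}\bigl[C_{k+1}^+(h_{k+1,T})-C_{k+1}^-(h_{k+1,T})\bigr].
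\]
Each bracket is non-negative, and each event $\{S_k=-\}$ has positive probability. This gives (b).
\end{proof}

\subsection{Rate of Convergence}

We use the following theorem of Bentkus \cite{bentkus}; see also \cite{raic}. Let $X_1,\dots,X_n$ be independent centered random vectors whose sum has a non-singular covariance $\Sigma$. Then, for every convex Borel set $O$,
\begin{equation}\label{eq:bentkus}
 \Bigl|\PP\Bigl(\sum_jX_j\in O\Bigr)-\gauss(0,\Sigma)(O)\Bigr|\le c\sum_j\E|\Sigma^{-1/2}X_j|^3,
\end{equation}
where $c$ depends only on the dimension. Below, $m_k=N$, so that $u_k=g_k$. The constant $K$ may change from line to line. We put $\delta_k=|\nu_k^N(g_k)-1|$.

\begin{lem}\label{lem:L1}
Under the hypotheses of Theorem~\ref{thm:rate},
\begin{equation}\label{eq:L2}
 \sup_{\|\phi\|_\infty\le1}\E\bigl[\nu_k^N(\phi)-\nu_k(\phi)\bigr]^2\le K/N,\qquad k\le T,
\end{equation}
and, for $k<T$ and each bounded $h$,
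\[
 \E\Bigl[\1\{\delta_k\le1/2\}\,\bigl|C_{k+1}^N(h)-C_{k+1}^{S_k^N}(h)\bigr|\Bigr]\le KN^{-\gamma/2}.
\]
\end{lem}

\begin{proof}
The bound \eqref{eq:L2} is clear for $k=0$. For $\|\phi\|_\infty\le1$, the conditional variance of $\nu_{k+1}^N(\phi)$ is at most $1/N$. Its conditional mean differs from $\nu_{k+1}(\phi)$ by at most $|(\nu_k^N-\nu_k)(g_kq_k\phi)|+\delta_k$. So \eqref{eq:L2} follows by induction.

Now drop the index $k$. On $\{\delta\le1/2\}$ we have $|\lambda^N-1|\le2\delta$. For bounded $\phi$,
\[
 W(\rho,\phi)=\min_{|c|\le\|\phi\|_\infty}\bigl\{\rho(\phi^2)-2c\rho(\phi)+c^2\rho(1)\bigr\},
\]
which is a Lipschitz function of the three integrals. Put $K_1=2\|g\|_\infty$. By \eqref{eq:frac} and \eqref{eq:condvar}, the difference to be estimated is at most
\[
 K\delta+K\nu^N\bigl(d(g)\le K_1\delta\bigr)+K\sum_\phi\bigl|\nu^N(\phi)-\nu(\phi)\bigr|,
\]
where the sum is over finitely many fixed bounded functions. The first and last terms have expectation $O(N^{-1/2})$ by \eqref{eq:L2}.

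For the middle term, let $B_j=\{d(g)\le K_12^jN^{-1/2}\}$. Then
\[
 \nu^N\bigl(d(g)\le K_1\delta\bigr)\le\nu^N(B_0)+\sum_{j\ge1}\1\{\delta>2^{j-1}N^{-1/2}\}\,\nu^N(B_j).
\]
The $j$th event has probability at most $K4^{-j}$, by \eqref{eq:L2}. Write $\nu^N(B_j)=\nu(B_j)+(\nu^N-\nu)(B_j)$, and use \eqref{eq:margin}, \eqref{eq:L2} and the Cauchy--Schwarz inequality. The expectation is then at most
\[
 K\sum_{j\ge0}\bigl(4^{-j}2^{j\gamma}N^{-\gamma/2}+2^{-j}N^{-1/2}\bigr)\le KN^{-\gamma/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}, upper bound]
Let $I$ consist of the active times together with $T$. At the other times, $S_k^N=S_k$ almost surely. Fix $x\in\R$ and an admissible $s$. For active $l$, let $O_l=(0,\infty)$ if $s_l=+$ and $O_l=(-\infty,0]$ if $s_l=-$. Let $O_T=(-\infty,x]$. Take the Gaussian fields independent of the particles. For $-1\le k\le T$, let $\Lambda_k$ be the event that $U_{l,l}^N\in O_l$ for all $l\in I$ with $l\le k$, and put
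\[
 \pi_k=\PP\Bigl(\Lambda_k,\ \ U_{k,l}^N+\sum_{p=k+1}^lG_p^{s_{p-1}}(h_{p,l})\in O_l\ \text{ for all }l\in I,\ l>k\Bigr),
\]
with $U_{-1,l}^N=0$. Then $\pi_T=\PP(S^N=s,Z^N\le x)$ and $\pi_{-1}=\PP(S=s,Z\le x)$. There are finitely many $s$, so it suffices to prove $|\pi_{k+1}-\pi_k|\le KN^{-\gamma/2}$ uniformly in $x$.

Let $0\le k<T$. Consider the vectors indexed by $\{l\in I:l>k\}$ with coordinates
\[
 U_l=U_{k,l}^N,\quad D_l=D_{k+1}^N(h_{k+1,l}),\quad G_l=G_{k+1}^{s_k}(h_{k+1,l}),\quad R_l=\sum_{p=k+2}^lG_p^{s_{p-1}}(h_{p,l}),
\]
and let $O$ be the product of the corresponding intervals $O_l$. Since $\PP(\delta_k>1/2)\le K/N$, \eqref{eq:rec} gives
\begin{align*}
 \pi_{k+1}&=\PP\bigl(\Lambda_k,\ \delta_k\le1/2,\ U/\nu_k^N(g_k)+D+R\in O\bigr)+O(1/N),\\
 \pi_k&=\PP\bigl(\Lambda_k,\ \delta_k\le1/2,\ U+G+R\in O\bigr)+O(1/N).
\end{align*}

The covariance $\Sigma$ of $G+R$ is non-singular. Indeed, in a non-trivial linear combination of its coordinates, let $l$ be the largest index with a non-zero coefficient. The field of index $l$ is independent of the others, and it enters through a non-zero multiple of $G_l^{s_{l-1}}(h_{l,l})$. This variable has positive variance by \eqref{eq:nondeg} and \eqref{eq:order}.

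Let $\Sigma^N$ be the covariance of $D+R$ given $\G_k$. On $\Lambda_k$ we have $S_k^N=s_k$. So Lemma~\ref{lem:L1} and polarization give
\begin{equation}\label{eq:Sigma}
 \E\bigl[\1_{\Lambda_k}\1\{\delta_k\le1/2\}\,\|\Sigma^N-\Sigma\|\bigr]\le KN^{-\gamma/2}.
\end{equation}
By Markov's inequality, we may further restrict both probabilities to the event $\{\Sigma^N\ge\Sigma/2\}$, at a cost of $KN^{-\gamma/2}$.

Write $R$ as a sum of $N$ independent and identically distributed Gaussian vectors. Given $\G_k$, the vector $D+R$ is then a sum of $2N$ independent centered vectors with third moments at most $KN^{-3/2}$. By \eqref{eq:bentkus}, the conditional probability that $U/\nu_k^N(g_k)+D+R\in O$ is within $KN^{-1/2}$ of the mass that $\gauss(U/\nu_k^N(g_k),\Sigma^N)$ gives to $O$. By Pinsker's inequality, the total variation distance from this law to $\gauss(U,\Sigma)$ is at most
\[
 K\bigl(\|\Sigma^N-\Sigma\|+\delta_k|U|\bigr).
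\]
Now $\E[\delta_k|U|]\le KN^{-1/2}$ by \eqref{eq:L2} and the Cauchy--Schwarz inequality. With \eqref{eq:Sigma}, this gives the required bound on $|\pi_{k+1}-\pi_k|$.

For $k=-1$ the same argument applies with $U=0$ and $\Sigma^N=\Sigma$. If time $0$ is active, the non-singularity of $\Sigma$ also uses $C_0(g_0-1)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}, lower bound]
Take $T=1$, $\mathsf X=[0,2]\times\{-1,1\}$ and the identity kernel. Let $g=g_0$ and $f$ be the two coordinates, independent under $\nu=\nu_0$, with $f$ uniform. Put $c=\gamma/(2+2\gamma)\le1/4$. With probability $1/2$ each, let $g$ equal $1-c$ or $1+\frac12B^{1/\gamma}$, where $B$ is uniform on $(0,1)$. Then $\nu(g)=1$, $3/4\le g\le3/2$, and
\begin{equation}\label{eq:tail}
 \nu(g\ge1+y)=\tfrac12-\tfrac12(2y_+)^\gamma,\qquad|y|<c .
\end{equation}
Conditions \eqref{eq:support} and \eqref{eq:margin} hold, and $C_1^\pm(f)=\nu(\fr g)=1/2$. Thus $Z\sim\gauss(0,\nu(g^2)+1/2)$.

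Since $Z^N$ takes its values in $N^{-1/2}\mathbb Z$, we have $\liminf N^{1/2}\Delta_N>0$. This settles the case $\gamma=1$. Assume now that $\gamma<1$.

Write $\nu^N=\nu_0^N$, $\lambda=1/\nu^N(g)$, $X^N=\sqrt N\nu^N(gf)$ and $Y^N=\sqrt N[\nu^N(g)-1]$. The pair $(X^N,Y^N)$ is bounded in $L^2$ and converges in distribution to a pair $(X,Y)$ of independent non-degenerate centered normal variables. Moreover $Z^N=\lambda X^N+D_1^N(f)$, and the last term has conditional variance
\[
 V^N=\nu^N(\fr{\lambda g})-\nu^N(\fr{\lambda g}f)^2/\nu^N(\fr{\lambda g})\in[0,1].
\]
Given the values of $g$, the values of $f$ are independent signs, so the subtracted term has expectation at most $1/N$. Let $y=Y^N/\sqrt N$. Outside an event of probability $O(1/N)$ we have $|y|<c$, hence $\lambda g<2$ and
\[
 \nu^N(\fr{\lambda g})=1-\nu^N(\lfloor\lambda g\rfloor)=1-\nu^N(g\ge1+y).
\]
The Dvoretzky--Kiefer--Wolfowitz inequality and \eqref{eq:tail} therefore give
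\begin{equation}\label{eq:VN}
 \E\bigl|V^N-\tfrac12-2^{\gamma-1}N^{-\gamma/2}(Y_+^N)^\gamma\bigr|=O(N^{-1/2}).
\end{equation}

Let $\psi(z)=e^{-z^2/2}$ and, for $v\ge0$ and a standard normal $\zeta$,
\[
 \Psi(x,v)=\E\psi(x+\sqrt v\,\zeta)=(1+v)^{-1/2}e^{-x^2/(2+2v)} .
\]
The partial derivatives of $\Psi$ are bounded and continuous. Both $X^N$ and, conditionally, $D_1^N(f)$ are sums of at most $N$ independent centered terms bounded by $2N^{-1/2}$. Lindeberg's replacement argument and the bound $\E|(\lambda-1)X^N|=O(N^{-1/2})$ give
\[
 \E\psi(Z^N)=\E\Psi(X^N,V^N)+O(N^{-1/2}),\qquad
 \E\psi(Z)=\E\Psi(X^N,\tfrac12)+O(N^{-1/2}).
\]
By \eqref{eq:VN}, the mean value theorem and the uniform integrability of $(Y_+^N)^\gamma$,
\[
 N^{\gamma/2}\bigl[\E\psi(Z^N)-\E\psi(Z)\bigr]\longrightarrow2^{\gamma-1}\,\E[Y_+^\gamma]\;\E\bigl[\partial_v\Psi(X,\tfrac12)\bigr].
\]
This limit is not zero, because $\E\Psi(X,v)=[1+v+\nu(g^2)]^{-1/2}$. Finally, integration by parts gives $|\E\psi(Z^N)-\E\psi(Z)|\le\Delta_N\int|\psi'|=2\Delta_N$, which completes the proof.
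\end{proof}

\section{Conclusions}

The support condition is not needed for the residual particle filter to have a limit law. With a constant population size and finite second moments, such a law exists at every horizon, and it is dominated in convex order by the multinomial limit. What can be lost is normality, and Theorem~\ref{thm:normal} identifies the test functions for which this happens. Adding a vanishing proportion of particles at each step restores normality and gives the best of the possible limits. Even under the support condition, weights that accumulate near an integer can make the normal approximation slower than $N^{-1/2}$.

Some questions are left open. We have not treated weights with infinite variance at a critical time. The constant in Theorem~\ref{thm:rate} depends on the horizon, and the rate of convergence is not determined when \eqref{eq:nondeg} fails.

\end{document}
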